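# On the Stability of Temporal-Difference Learning with Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization (BN) lets critics such as CrossQ train without a target network, but whether it makes temporal-difference (TD) learning stable has remained open. We settle this question for policy evaluation. For three standard choices of normalization statistics, we find the exact worst-case discount at which TD loses stability, at every batch size $B\ge2$. Normalizing current and next states separately raises the distribution shift to the power $B$. Normalizing them jointly, as CrossQ proposes, avoids this amplification but *can diverge on-policy*, for every positive discount, with five states and two features. The quantity that governs joint normalization is the irreversibility of the transitions. Our stability guarantees allow networks of any depth whose hidden layers change during training. For a fixed normalized layer and moderate shift, we also show that joint normalization is stable once the batch size exceeds a multiple of the feature kurtosis, and that this dependence is necessary. Large batches do not rescue separate normalization.

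## 1 Introduction

TD learning fits a value function to targets computed from that same function. With linear features and on-policy data, it converges (Tsitsiklis and Van Roy, 1997). With off-policy data, it may diverge (Baird, 1995). Deep reinforcement learning usually manages this risk with a slowly updated target network.

Normalization layers offer an alternative. Using BN (Ioffe and Szegedy, 2015) in a critic requires a choice, because each update evaluates the network on both current and next states. One can normalize both with stored *running* statistics, *split* them into two batches with their own statistics, or concatenate them into one *joint* batch. Experiments show that this choice matters:

1. Straightforward uses of BN often hurt off-policy learning (Bhatt et al., 2024).
2. With a joint batch, CrossQ learns efficiently without any target network (Bhatt et al., 2024).
3. The choice of statistics in the bootstrap target also affects discrete-action value learning (Palenicek et al., 2026).

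Gallici et al. (2025) point out that CrossQ comes with no analysis of its stability or of the effect of BN. We determine when each of the three choices is stable.

### 1.1 Summary of our contributions

We measure the data in two ways. The *shift* $C$ bounds the ratio of the next-state distribution to the current-state distribution, so $C=1$ means on-policy. The *irreversibility* $\rho$ bounds how much likelier a transition is than its reverse. Table 1 gives the critical discount $\gamma_\star$ for each mode.

**Table 1.** Critical discounts for batch size $B\ge 2$.

| Mode | Shift at most $C$ | Irreversibility at most $\rho$ |
|---|---|---|
| Running | $C^{-1/2}$ | $2\rho^{1/2}/(1+\rho)$ |
| Split | $C^{-B/2}$ | $2\rho^{B/2}/(1+\rho^B)$ |
| Joint | $0$ | $2\rho^{1/2}/(1+\rho)$ |

The first row describes ordinary TD and serves as a baseline. Our contributions concern the other two.

- In Section 3, we prove stability for $\gamma<\gamma_\star$. TD converges for any fixed features, and its predictions stay bounded on average when the features are trained (Theorem 2). We also give a batch size above which the joint mode recovers the guarantee of ordinary TD (Theorem 3).
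- In Section 4, we prove that every entry of Table 1 is exact, using at most two features (Theorem 4). We then construct instances whose divergence rate does not decay with $B$ (Proposition 5 and Theorem 6), including one in which every parameter is trained. For a single jointly normalized feature, the exact threshold is $B\gamma^2=1$ (Theorem 7).

### 1.2 Related work

**Normalization in TD learning.** Bhatt et al. (2024) motivate the joint batch by the mismatch between current and next inputs, and support it experimentally. Gallici et al. (2025) prove stability results for layer normalization with $\ell_2$ regularization, and argue that BN can make a critic myopic. Layer normalization acts on each input separately, so it does not create the dependence between samples that we analyze.

**Stability of ordinary TD.** Our positive results build on the quadratic-form argument of Tsitsiklis and Van Roy (1997). Conditions of the form $\gamma^2C<1$ are familiar in offline evaluation; see Perdomo et al. (2023). Ollivier (2018) shows that TD is a gradient method on reversible chains. Brandfonbrener and Bruna (2020) study approximate reversibility and control homogeneous networks through their parameter norm. Theorem 2(b) applies the latter idea to the last layer. In these works, on-policy sampling already suffices for linear features. Under joint normalization it does not.

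**Mini-batch effects of BN.** In supervised learning, Wu, Yun and Sra (2023) treat training with BN as an ordinary problem on a dataset of normalized batches. They also use the singularity of BN at a constant batch to prove that outputs on different batches are linearly independent. We use a transition-level version of their reduction in Proposition 1. Our proof of Theorem 4 uses the sensitivity of BN on nearly constant batches, together with the geometric growth of the classical counterexample of Tsitsiklis and Van Roy (1996).

## 2 Problem setup

**Data.** Let $\xi$ be a law of transitions $(s,s')$ on a finite state space, with marginals $\nu$ and $\nu'$. States may be state–action pairs. Rewards satisfy $|r(s,s')|\le R$, and the discount is $\gamma\in(0,1)$. For finite $C,\rho\ge1$, we say that $\xi$ has

- *shift at most $C$* if $\nu'(s)\le C\nu(s)$ for all $s$;
- *irreversibility at most $\rho$* if $\xi(s,s')\le\rho\,\xi(s',s)$ for all $s,s'$.

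We call $\xi$ *on-policy* if $\nu'=\nu$. Each update draws $B\ge2$ fresh independent transitions $(s_i,s_i')$ from $\xi$.

**Prediction model.** For a multiset $M$ of states and a real function $\phi$, define

$$
\mathsf{BN}(\phi;s,M)=\frac{\phi(s)-\operatorname{mean}_M\phi}{\sqrt{\operatorname{var}_M\phi+\epsilon}},
$$

where the variance has denominator $|M|$ and $\epsilon>0$. By rescaling $\phi$, we take $\epsilon=1$. For $\phi$ with values in $\mathbb R^d$, BN acts coordinatewise.

The critic predicts $w^\top\Phi(s,M)$. A *general critic* has an arbitrary feature map $\Phi$. This includes the last hidden layer of any feedforward network with BN. A *linear+BN critic* has $\Phi=\mathsf{BN}(\phi;\cdot,\cdot)$ for fixed $\phi$.

**Normalization modes.** Let $M_0$ and $M_1$ be the multisets of current and next states in the batch, and let $M_0+M_1$ be their union with multiplicities. Transition $i$ receives the following features.

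- *Running:* $x_i=\Phi(s_i)$ and $x_i'=\Phi(s_i')$, with common statistics fixed before the batch is drawn.
- *Split:* $x_i=\Phi(s_i,M_0)$ and $x_i'=\Phi(s_i',M_1)$.
- *Joint:* $x_i=\Phi(s_i,M_0+M_1)$ and $x_i'=\Phi(s_i',M_0+M_1)$.

**Optimization method.** We study TD(0) without a target network:

$$
w_{t+1}=w_t+\frac{\eta_t}{B}\sum_{i=1}^B\bigl(r_i+\gamma w_t^\top x_i'-w_t^\top x_i\bigr)x_i. \tag{1}
$$

For fixed $\Phi$, its mean matrix is $A=\mathbb E[x_1(x_1-\gamma x_1')^\top]$.

Deterministic positive stepsizes are *admissible* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. We say TD *converges* if $w_t$ converges almost surely for all rewards, initializations and admissible stepsizes. It *diverges* if, for all rewards and all admissible stepsizes with $\sup_t\eta_t$ small enough, $\|w_t\|\to\infty$ almost surely for Lebesgue-almost every $w_0$. A negative eigenvalue of $A$ implies divergence (Lemma C.1).

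## 3 Main stability results: convergence below a critical discount

We first reduce each mode to ordinary TD on a larger state space. We then give a guarantee for general critics and a large-batch guarantee for linear+BN critics. Proofs are deferred to Appendix A.

### 3.1 Framework: lifted transition laws

With batch statistics, a prediction is no longer a function of the state alone. We restore this property by including the batch in the state.

**Proposition 1 (Lifting).** *Define the lifted transition $(S,S')$ by*

$$
\begin{array}{lll}
\text{running:}&S=s_1,&S'=s_1',\\
\text{split:}&S=(s_1,\dots,s_B),&S'=(s_1',\dots,s_B'),\\
\text{joint:}&S=(s_1,M_0+M_1),&S'=(s_1',M_0+M_1).
\end{array}
$$

*For every $\Phi$, there is a function $\Psi$ with $x_1=\Psi(S)$ and $x_1'=\Psi(S')$. Moreover:*

*(a) If $\xi$ has shift at most $C$, the lifted law has shift at most $C$ in the running mode and at most $C^B$ in the split mode.*

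*(b) If $\xi$ has irreversibility at most $\rho$, the lifted law has irreversibility at most $\rho$ in the running and joint modes, and at most $\rho^B$ in the split mode.*

In the joint mode, reversing one transition leaves the batch unchanged, so we pay the factor $\rho$ only once. However, conditioning on the batch can destroy stationarity. This is why part (a) has no joint case.

### 3.2 Stability results for general critics

**Theorem 2 (Stability).** *Fix a mode and a column of Table 1 whose condition $\xi$ satisfies. Suppose $\gamma<\gamma_\star$, and put $\delta=1-\gamma/\gamma_\star$.*

*(a) For every fixed $\Phi$, TD converges.*

*(b) Let the feature map at step $t$ depend arbitrarily on the past, subject to $B^{-1}\sum_i\|x_i\|^2\le D$. Use a constant stepsize $\eta\le\delta/(30D)$. Then the predictions $u_t=w_t^\top x_1$ at step $t$ satisfy*

$$
\frac1T\sum_{t<T}\mathbb E u_t^2\le\frac{4R^2}{\delta^2}+\frac{2\|w_0\|^2}{\eta\delta T}.
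$$

Part (b) allows the hidden layers to be trained by any optimizer. In the split and joint modes, its feature bound holds automatically with $D=2d$ when the last hidden operation is $\mathsf{BN}$.

### 3.3 Large batches stabilize the joint mode

The zero in Table 1 is a worst case over features. For given features, a sufficiently large batch restores the usual condition $\gamma^2C<1$.

Let $\bar\nu=(\nu+\nu')/2$, and define

$$
y_j=\frac{\phi_j-\mathbb E_{\bar\nu}\phi_j}{\sqrt{\operatorname{Var}_{\bar\nu}\phi_j+1}},\qquad
K=\max_{j\le d}\mathbb E_{\bar\nu}y_j^4,\qquad
\alpha=\lambda_{\min}\bigl(\mathbb E_\nu yy^\top\bigr).
$$

Thus $K$ is the largest feature kurtosis, regularized by $\epsilon$.

**Theorem 3 (Large joint batches).** *Suppose $\xi$ has shift at most $C$, with $\gamma^2C<1$ and $\alpha>0$. TD with a linear+BN critic converges in the joint mode whenever*

$$
B>\frac{4d(3+2K)}{\alpha(1-\gamma\sqrt C)^2}.
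$$

## 4 Main divergence results: the thresholds are exact

We now show that a single normalization layer attains every worst case in Table 1. Proofs are deferred to Appendix B.

### 4.1 Divergence above the critical discount

**Theorem 4 (Divergence).** *Fix $B\ge2$, an entry $\gamma_\star$ of Table 1, and $\gamma\in(\gamma_\star,1)$. There are a law $\xi$ satisfying that column's condition and a linear+BN critic with $d\le2$ for which TD diverges in that row's mode. In the running mode, the statistics are the population statistics. In the joint mode, $\xi$ can be taken to be the on-policy law of an ergodic five-state chain.*

**Instance: joint normalization diverges on-policy.** The chain moves around three levels with a bias in one direction. Its two features are nearly equal, and both are very large on the third level. Whenever a batch visits that level, its variance is large and BN suppresses the difference between the features. This difference therefore learns mainly from transitions between the first two levels. Those transitions are not stationary, although the full chain is.

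### 4.2 Divergence at a rate independent of the batch size

To reach the exact thresholds, Theorem 4 uses batches that are exponentially rare in $B$. Divergence itself does not require such batches. We begin with the split mode.

**Proposition 5 (Large split batches).** *For every $C>1$ and $\gamma\in(0,1)$, there are a fixed law with shift at most $C$ and a fixed two-feature linear+BN critic with $\alpha>0$ such that, in the split mode, an eigenvalue of $A$ tends to $-\gamma^2/(4C)$ as $B\to\infty$.*

Take $1<C<\gamma^{-2}$. On this one instance, for all large $B$, the split mode diverges while the joint mode converges by Theorem 3. This is a provable advantage of the joint batch.

The joint mode has its own failure, caused by short excursions along which a feature grows geometrically.

**Theorem 6 (Heavy-tailed features).** *For each $\gamma\in(0,1)$ there are constants $c_1,c_2,c_3>0$ with the following property. For every $B\ge4/\gamma^2$, there are an on-policy ergodic chain, with a number of states depending only on $\gamma$, and a scalar feature $\phi$ such that the following hold in the joint mode.*

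*(a) We have $A\le-c_1$, $K=c_2B$ and $\alpha=c_3$. In particular, TD diverges.*

*(b) Suppose also that $B\ge240/\gamma^4$ and the rewards are zero. Train all parameters $\theta=(w,g,a,b)$ of the critic $V=wg\,\mathsf{BN}(a\phi)+b$ by the mean TD dynamics*

$$
\dot\theta=\mathbb E[(\gamma V'-V)\nabla_\theta V],
$$

*where $V$ and $V'$ are the predictions at $s_1$ and $s_1'$. From any initialization with $a\ge1$ and $wg\ne0$, the product $|wg|$ blows up in finite time.*

Part (a) shows that the linear dependence on $K$ in Theorem 3 cannot be improved. Part (b) includes the common setting $\gamma=0.99$, $B=256$.

### 4.3 The threshold for a single feature

Theorem 4 needs two features to cover every positive discount in the joint mode. With one feature, the noise in the batch mean protects small batches.

**Theorem 7 (One feature).** *Consider a linear+BN critic with $d=1$ in the joint mode. If $B\gamma^2<1$, TD converges for every $\xi$ and $\phi$. If $B\gamma^2>1$, it diverges for some on-policy $\xi$ and some $\phi$.*

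## 5 Conclusion

Batch statistics change the transition law on which TD operates. Split normalization preserves stationarity but amplifies any departure from it exponentially in the batch size. Joint normalization preserves approximate reversibility but can destroy stationarity. For fixed features, large batches repair the joint mode and can break the split mode. Neither mode improves on the worst-case thresholds of ordinary TD in Table 1.

Our results concern policy evaluation with independent batches. They do not address the accuracy of the limit, the boundary case $\gamma=\gamma_\star$, or schemes that mix stored and batch statistics. One such scheme is batch renormalization, which the implementation of CrossQ uses. Finding its threshold is a natural next problem.

## A Proofs for stability results

The transitions in a batch are exchangeable. We therefore replace expected batch averages by expectations for transition 1, and conversely.

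### A.1 Proof of Proposition 1

The existence of $\Psi$ follows from the definitions of the modes. The running law is $\xi$ itself. The split law is $\xi^{\otimes B}$, with marginals $\nu^{\otimes B}$ and $(\nu')^{\otimes B}$, so both ratio bounds are raised to the power $B$.

In the joint mode, the probability of the transition $((s,M),(s',M))$ is

$$
\xi(s,s')\cdot\mathbb P\bigl(\{s,s'\}+\{s_2,s_2',\dots,s_B,s_B'\}=M\bigr).
$$

The second factor is symmetric in $s$ and $s'$, and transitions that change $M$ have probability zero. Hence the irreversibility is at most $\rho$. ∎

### A.2 Proof of Theorem 2

**Lemma A.1.** *Under the hypotheses of Theorem 2, for every $\Phi$ and $w$, the predictions $u=w^\top x_1$ and $u'=w^\top x_1'$ satisfy*

$$
\mathbb E[u(u-\gamma u')]\ge\delta\,\mathbb Eu^2,\qquad \gamma^2\mathbb Eu'^2\le4\,\mathbb Eu^2.
$$

*Proof.* It suffices to show $\gamma_\star\mathbb Euu'\le\mathbb Eu^2$ and $\gamma_\star^2\mathbb Eu'^2\le4\mathbb Eu^2$. Let $\zeta$ be the lifted law and $F=w^\top\Psi$.

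In the first column, $\gamma_\star>0$ excludes the joint mode. So $\zeta$ has shift at most $\gamma_\star^{-2}$, and $\gamma_\star^2\mathbb Eu'^2\le\mathbb Eu^2$. Cauchy–Schwarz gives the other inequality.

In the second column, $\zeta$ has irreversibility at most $\tilde\rho$, where $\gamma_\star=2\sqrt{\tilde\rho}/(1+\tilde\rho)$. Fix a pair $(S,S')$ and put $p=\zeta(S,S')$, $p'=\zeta(S',S)$. The ratio bound gives $\gamma_\star(p+p')\le2\sqrt{pp'}$, so

$$
\gamma_\star(p+p')F(S)F(S')\le pF(S)^2+p'F(S')^2.
$$

Summing over ordered pairs gives $\gamma_\star\mathbb Euu'\le\mathbb Eu^2$. Finally, $\mathbb Eu'^2\le\tilde\rho\,\mathbb Eu^2$ and $\gamma_\star^2\tilde\rho\le4$. ∎

**Part (a).** Let $W$ be the span of the support of $x_1$. If $w\perp W$, then $\mathbb Eu^2=0$, so Lemma A.1 gives $\mathbb Eu'^2=0$. Thus $x_1'\in W$ almost surely. For nonzero $w\in W$, the lemma gives $w^\top Aw\ge\delta\mathbb Eu^2>0$. Apply Lemma C.1(a).

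**Part (b).** Write (1) as $w_{t+1}=w_t+\eta G_t$. Let $\mathbb E_t$ denote expectation given the past, and put $X_t=\mathbb E_tu_t^2$. Lemma A.1 gives

$$
\mathbb E_t\,w_t^\top G_t\le R\sqrt{X_t}-\delta X_t\le\frac{R^2}{2\delta}-\frac{\delta X_t}{2}.
$$

Cauchy–Schwarz over the batch and the same lemma give

$$
\mathbb E_t\|G_t\|^2\le D\,\mathbb E_t(r_1+\gamma u_t'-u_t)^2\le D(3R^2+15X_t).
$$

Since $\eta D\le\delta/30$ and $\delta\le1$,

$$
\mathbb E_t\|w_{t+1}\|^2\le\|w_t\|^2-\frac{\eta\delta}{2}X_t+\frac{2\eta R^2}{\delta}.
$$

Take expectations and sum over $t<T$. ∎

### A.3 Proof of Theorem 3

Fix a coordinate and omit its index. Let $M=M_0+M_1$, and put

$$
\kappa=\frac1{\operatorname{Var}_{\bar\nu}\phi+1},\quad
\bar y=\operatorname{mean}_My,\quad
T=\sqrt{\operatorname{var}_My+\kappa},\quad
U=\sqrt{\operatorname{mean}_M(y^2)+\kappa}.
$$

The normalized feature is $x=(y-\bar y)/T$. We have $|U-T|\le|\bar y|$ and $|1-U|\le|1-U^2|$. Therefore

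$$
\operatorname{mean}_M(x-y)^2=\bar y^2+\frac{\operatorname{var}_My}{T^2}(1-T)^2\le3\bar y^2+2(1-U^2)^2.
$$

Both $\bar y$ and $U^2-1$ are averages of $B$ independent centered variables, one per transition. The variances of these variables are at most $1$ and $K$, respectively. Summing over coordinates,

$$
\mathbb E\|x_1-y(s_1)\|^2+\mathbb E\|x_1'-y(s_1')\|^2\le\frac{2d(3+2K)}B.
$$

Let $w$ be a unit vector, with $u=w^\top x_1$ and $u'=w^\top x_1'$. We have $\|w^\top y(s_1')\|_{L^2}\le\sqrt C\,\|w^\top y(s_1)\|_{L^2}$ and $\|w^\top y(s_1)\|_{L^2}\ge\sqrt\alpha$. The triangle inequality now yields

$$
\|u\|_{L^2}-\gamma\|u'\|_{L^2}\ge(1-\gamma\sqrt C)\sqrt\alpha-2\sqrt{d(3+2K)/B}>0.
$$

Hence $w^\top Aw\ge\|u\|_{L^2}(\|u\|_{L^2}-\gamma\|u'\|_{L^2})>0$. Apply Lemma C.1(a) with $W=\mathbb R^d$. ∎

## B Proofs for divergence results

### B.1 A common construction

States are pairs $(\ell,\sigma)$ of a *level* and a sign. To draw a transition, draw $(\ell,\ell')$ from a law $\xi_0$, draw an independent uniform sign $\sigma$, and output $((\ell,\sigma),(\ell',\sigma))$. This law inherits the shift and irreversibility bounds of $\xi_0$. If the features do not depend on the sign at some level, we may merge its two states. Merging preserves these bounds and the matrix $A$.

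Given functions $f,h$ of the level, put $H(\ell,\sigma)=\sigma h(\ell)$ and use the two features

$$
\phi=(f+\tau H,\ f-\tau H). \tag{2}
$$

Flipping all signs preserves the law and swaps the features. Thus $A$ commutes with the swap, and $e=(1,-1)/\sqrt2$ is an eigenvector of $A$.

Write $v=\operatorname{var}_Mf$. The derivative of $\mathsf{BN}(f+\tau H;s,M)$ at $\tau=0$ is

$$
\chi(s,M)=\frac{H(s)-\operatorname{mean}_MH}{(1+v)^{1/2}}
-\frac{(f(s)-\operatorname{mean}_Mf)\operatorname{cov}_M(f,H)}{(1+v)^{3/2}}. \tag{3}
$$

For $s\in M$, we have $|f(s)-\operatorname{mean}_Mf|\le\sqrt{|M|v}$. Also, $|\operatorname{cov}_M(f,H)|\le\sqrt{v\operatorname{var}_MH}$. Hence

$$
|\chi(s,M)|\le c(h,B)/\sqrt{1+v}. \tag{4}
$$

Let $\chi,\chi'$ be the values of (3) at the two ends of transition 1, in the mode under consideration. There are finitely many batches, so

$$
e^\top Ae=2\tau^2\,\mathbb E[\chi(\chi-\gamma\chi')]+o(\tau^2). \tag{5}
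$$

To prove divergence, it suffices to make the expectation in (5) negative and then take $\tau$ small.

### B.2 Proof of Theorem 4

Let $\bar\sigma$ be the mean of the $B$ signs. Then $\mathbb E(\sigma_1-\bar\sigma)^2=1-1/B>0$.

**Running and split modes.** Put $k=1$ for the running mode and $k=B$ for the split mode. Use levels $0,\dots,L$. Draw $\ell$ with probability $\nu_0(\ell)\propto C^{-\ell}$, and let $\ell'=\ell+1$ modulo $L+1$. The shift is at most $C$. Set $\lambda=C^{k/2}$ and $h(\ell)=\lambda^\ell$. Then

$$
\sum_\ell\nu_0(\ell)^kh(\ell)\bigl(h(\ell)-\gamma h(\ell')\bigr)
=\nu_0(0)^k\bigl[L(1-\gamma\lambda)+1-\gamma\lambda^{-L}\bigr]. \tag{6}
$$

In the first column, $\gamma\lambda>1$, so (6) is negative for large $L$. In the second column, take $C=\rho$ and $L=1$. The irreversibility is then $\rho$, and the bracket equals $2-\gamma(\lambda+\lambda^{-1})$. It is negative exactly when $\gamma>\gamma_\star$.

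In the running mode, use the single feature $H$. It has mean zero under both marginals, so population normalization only rescales it. Thus $A$ is a positive multiple of (6).

In the split mode, use (2) with $f(\ell)=N\ell$, and let $N\to\infty$. If the current batch contains two different levels, so does the next batch, and (4) gives $\chi,\chi'\to0$. If all current levels equal $\ell$, then (3) gives

$$
\chi=(\sigma_1-\bar\sigma)h(\ell),\qquad \chi'=(\sigma_1-\bar\sigma)h(\ell').
$$

This event has probability $\nu_0(\ell)^B$. The expectation in (5) therefore tends to $1-1/B$ times (6), and is negative for large $N$.

**Joint mode.** Use levels $0,1,2$ modulo 3, with

$$
\xi_0(\ell,\ell+1)=\frac{\rho}{3(1+\rho)},\qquad \xi_0(\ell+1,\ell)=\frac1{3(1+\rho)}.
$$

This law is on-policy and has irreversibility $\rho$. Take $f=(-N,N,N^2)$ and $h=(1,\sqrt\rho,0)$. Merging the two states at level 2 gives an irreducible five-state chain. It has cycles of lengths 2 and 3, so it is aperiodic.

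If the joint batch contains level 2, it also contains level 0 or 1. Then $v\ge(N^2-N)^2/(4B)$, and (4) gives $N\chi,N\chi'\to0$ as $N\to\infty$.

Otherwise every transition joins levels 0 and 1. This has probability $3^{-B}$. The batch then has $B$ states on each of these levels, carrying the same signs. Consequently

$$
\operatorname{mean}_Mf=0,\quad v=N^2,\quad
\operatorname{mean}_MH=\bar\sigma\,\frac{h(0)+h(1)}2,\quad
\operatorname{cov}_M(f,H)=N\bar\sigma\,\frac{h(1)-h(0)}2.
$$

By (3), $N\chi((\ell,\sigma),M)\to(\sigma-\bar\sigma)h(\ell)$. On this event, transition 1 goes from 0 to 1 with conditional probability $\rho/(1+\rho)$. Hence

$$
N^2\,\mathbb E[\chi(\chi-\gamma\chi')]\longrightarrow
3^{-B}\Bigl(1-\frac1B\Bigr)\frac{2\rho-\gamma\sqrt\rho\,(1+\rho)}{1+\rho}.
$$

The limit is negative when $\gamma>2\sqrt\rho/(1+\rho)$, which proves the second column. Given any $\gamma>0$, this inequality holds for large $\rho$. Since the law is on-policy, the first column follows. ∎

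### B.3 Proof of Proposition 5

Put $p=1-1/C$. Take $\xi_0(0,1)=p$ and $\xi_0(1,1)=1-p$, which has shift $C$. Use (2) with $\tau=1$, $f=(N,0)$ and $h=(0,1)$. Under $\nu$, the functions $f$ and $H$ are uncorrelated and have positive variance, so $\alpha>0$.

Under $\nu$, both features have mean $Np$ and variance $v=N^2p(1-p)+1-p$. Under $\nu'$, both have mean 0 and variance 1. Choose $N$ so that $1+v=8/\gamma^2$. The law of large numbers and bounded convergence give

$$
e^\top Ae\longrightarrow\frac{2(1-p)}{\sqrt{1+v}}\left(\frac1{\sqrt{1+v}}-\frac\gamma{\sqrt2}\right)=-\frac{\gamma^2}{4C}.\qquad\blacksquare
$$

### B.4 Proof of Theorem 7

In this subsection and the next, $d=1$ and $v=\operatorname{var}_{M_0+M_1}\phi$. Define

$$
q=\frac1B\sum_ix_i(x_i-\gamma x_i'),\qquad \Delta_i=x_i'-x_i.
$$

Then $A=\mathbb Eq$. Since $B^{-1}\sum_i(x_i^2+x_i'^2)\le2$, we have $|q|\le3$.

Let bars, $\operatorname{var}$ and $\operatorname{cov}$ denote empirical moments over $i=1,\dots,B$. Joint centering gives $\bar x=-\bar\Delta/2$, so

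$$
q=(1-\gamma)\operatorname{var}(x)-\gamma\operatorname{cov}(x,\Delta)+\frac{1+\gamma}4\bar\Delta^2. \tag{7}
$$

**Convergence when $B\gamma^2<1$.** The first two terms of (7) sum to at least $-\gamma^2\operatorname{var}(\Delta)/(4(1-\gamma))$. Thus $4(1-\gamma)q\ge\bar\Delta^2-\gamma^2B^{-1}\sum_i\Delta_i^2$, and

$$
4(1-\gamma)A\ge\Bigl(\frac1B-\gamma^2\Bigr)\mathbb E\Delta_1^2+\Bigl(1-\frac1B\Bigr)\mathbb E\Delta_1\Delta_2. \tag{8}
$$

We claim that $\mathbb E\Delta_1\Delta_2\ge0$. For $t>0$ and $m\in\mathbb R$, let

$$
\psi_i=\exp\Bigl(-\frac t{2B}\bigl[(\phi(s_i)-m)^2+(\phi(s_i')-m)^2\bigr]\Bigr).
$$

Their product is $\exp(-tv-t(m-\operatorname{mean}_{M_0+M_1}\phi)^2)$. Integrating first in $m$ gives

$$
\frac1{1+v}=\int_0^\infty\!\!\int_{\mathbb R}\sqrt{t/\pi}\,e^{-t}\prod_i\psi_i\,dm\,dt.
$$

Put $d_i=\phi(s_i')-\phi(s_i)$, so that $\Delta_1\Delta_2=d_1d_2/(1+v)$. By independence,

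$$
\mathbb E\Bigl[d_1d_2\prod_i\psi_i\Bigr]=(\mathbb E[d_1\psi_1])^2(\mathbb E\psi_1)^{B-2}\ge0.
$$

Integrating proves the claim.

By (8), $A>0$ unless $\Delta_1=0$ almost surely. In that case $A=(1-\gamma)\mathbb Ex_1^2$, so either $A>0$ or all updates vanish. Lemma C.1(a) gives convergence.

**Divergence when $B\gamma^2>1$.** Use levels $0,\dots,L$ with random signs as in B.1, and parameters $\lambda>1$ and $p\in(0,1)$. Each of the $L+1$ *moves* $0\to1\to\dots\to L\to0$ has probability $p/(B(L+1))$. The remaining probability is on the loop $0\to0$. Set

$$
\phi(0,\sigma)=0,\qquad \phi(\ell,\sigma)=\sigma\sqrt{2B}\,\lambda^{\ell-1}\quad(\ell\ge1).
$$

After merging the states at level 0, this is the on-policy law of an ergodic chain.

A batch with no move has $q=0$. Suppose it has exactly one move, with feature values $(z,z')$. Its other $2B-2$ values vanish, so direct calculation and (7) give

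$$
\frac{z^2+z'^2}{4B}\le v\le\frac{z^2+z'^2}{2B},\qquad
q=\frac{(1-\frac1B)z(z-\gamma z')+\frac{1+\gamma}{4B}(z'-z)^2}{B(1+v)}. \tag{9}
$$

Call the $L-1$ moves from level $\ell$ to $\ell+1$ with $1\le\ell<L$ *climbs*. For a climb, $z'=\lambda z$, and the numerator in (9) is $z^2Q(\lambda)$, where

$$
Q(\lambda)=\Bigl(1-\frac1B\Bigr)(1-\gamma\lambda)+\frac{(1+\gamma)(\lambda-1)^2}{4B}.
$$

At $\lambda=1+2(B-1)\gamma/(1+\gamma)$, this equals $(B-1)(1-B\gamma^2)/(B(1+\gamma))$, which is negative.

Fix any $\lambda>1$ with $Q(\lambda)<0$, and any $0<\beta\le-Q(\lambda)/(1+\lambda^2)$. For a climb, $z^2\ge2B$, so $v\ge1$ and $B(1+v)\le z^2(1+\lambda^2)$. Hence $q\le-\beta$. In particular, $\beta\le3$.

The probability of exactly one move lies in $[p(1-p),p]$, and that move is uniform among the $L+1$ possibilities. The probability of two or more moves is at most $p^2/2$. For $L+1\ge48/\beta$ and $p\le\beta/12$, we obtain

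$$
A\le-\beta p(1-p)\frac{L-1}{L+1}+\frac{6p}{L+1}+\frac{3p^2}2\le-\frac{\beta p}4. \tag{10}
$$

Lemma C.1(b) gives divergence. ∎

### B.5 Proof of Theorem 6

Use the preceding construction with $\lambda=2/\gamma$. Since $(1+\gamma)(2-\gamma)^2\le4$ and $B\gamma^2\ge4$,

$$
Q(\lambda)\le-1+\frac1B+\frac1{B\gamma^2}\le-\frac12.
$$

We may therefore take $\beta=\gamma^2/10$. Put $\beta'=\gamma^4/60$, so that $\beta'\le\beta/(2+\lambda^2)$. Choose $L$ and then $p$, depending only on $\gamma$, such that

$$
L+1\ge\frac{48}\beta,\qquad 6\lambda^{2-2L}\le\frac{\beta'}4,\qquad
0<p\le\min\Bigl\{\frac\beta{12},\frac{\beta'}{12(L+1)}\Bigr\}.
$$

**Part (a).** Inequality (10) gives $A\le-c_1$ with $c_1=\beta p/4$. The feature has mean zero, and

$$
\mathbb E_\nu\phi^2=\frac{2p}{L+1}\sum_{\ell=0}^{L-1}\lambda^{2\ell},\qquad
\mathbb E_\nu\phi^4=\frac{4Bp}{L+1}\sum_{\ell=0}^{L-1}\lambda^{4\ell}.
$$

Thus $\alpha$ and $K/B$ are positive and depend only on $\gamma$.

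**Part (b).** Let $A(a)$, $q$ and $v$ refer to the feature $a\phi$, and put $J(a)=\mathbb E[q/(1+v)]$. The proof of (10) used the scale of $\phi$ only through $z^2\ge2B$. Hence $A(a)\le-c_1$ for all $a\ge1$.

We first show that $J(1)<0$. On a batch with exactly one move, (9) gives the following upper bounds on $q/(1+v)$:

- $1/B\le\beta'/4$ for the move $0\to1$;
- $-\beta/(2+\lambda^2)\le-\beta'$ for the first climb, where $v\le1+\lambda^2$;
- $0$ for every other climb;
- $6\lambda^{2-2L}\le\beta'/4$ for the move $L\to0$, where $v\ge\lambda^{2L-2}/2$ and $q\le3$.

Therefore

$$
J(1)\le-\frac{p(1-p)\beta'}{2(L+1)}+\frac{3p^2}2<0.
$$

Differentiating through the batch statistics gives $\partial_ax_1=x_1/(a(1+v))$. By sign symmetry, $x_1$, $x_1'$ and $\partial_ax_1$ have mean zero. With $m=wg$, the dynamics are

$$
\dot w=-gmA(a),\qquad \dot g=-wmA(a),\qquad
\dot a=-\frac{m^2}aJ(a),\qquad \dot b=-(1-\gamma)b.
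$$

Since $\dot m=-(w^2+g^2)A(a)m$, the product $m$ never vanishes. At $a=1$ we have $\dot a>0$, so $a\ge1$ persists. It follows that

$$
\frac{d|m|}{dt}\ge c_1(w^2+g^2)|m|\ge2c_1m^2,
$$

and the solution has a finite lifetime. The quantity $w^2-g^2$ is conserved, and $|\dot a|\le3m^2$. Thus all parameters stay bounded on any finite interval on which $m$ does. Since $|m|$ is increasing, it tends to infinity at the end of the lifetime. ∎

**Remark (Intercepts and target networks).** Appending a constant feature does not repair any of these examples. The sign flip fixes that feature, so the unstable direction $e$ remains an eigenvector of $A$. By the same symmetry, $e$ is a left eigenvector of $\mathbb Ex_1x_1^\top$ and of $\mathbb Ex_1x_1'^\top$, with eigenvalues $X>0$ and $Z$ satisfying $X-\gamma Z<0$. Solving each regression exactly against a frozen target, in the same mode and with zero rewards, multiplies $e^\top w$ by $\gamma Z/X>1$. Such a target network does not repair them either.

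## C Proof of the technical lemma

The following lemma passes from the mean matrix to the iterates by standard stochastic approximation arguments.

**Lemma C.1.** *Fix $\Phi$.*

*(a) Suppose a subspace $W$ contains $x_1$ and $x_1'$ almost surely, and $w^\top Aw>0$ for all nonzero $w\in W$. Then TD converges.*

*(b) If $A$ has a negative eigenvalue, then TD diverges.*

*Proof.* Write (1) as $w_{t+1}=w_t-\eta_t(\hat A_tw_t-\hat b_t)$. The pairs $(\hat A_t,\hat b_t)$ are independent, identically distributed and bounded, with $\mathbb E\hat A_t=A$.

(a) The component of $w_t$ orthogonal to $W$ is constant and does not affect the updates, so assume $w_0\in W$. There is a unique $w_*\in W$ with $Aw_*=\mathbb E\hat b_t$. For $Y_t=\|w_t-w_*\|^2$ and some $c,c'>0$,

$$
\mathbb E_tY_{t+1}\le(1+c'\eta_t^2)Y_t+c'\eta_t^2-c\eta_tY_t.
$$

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_tY_{t+1}\le(1+a_t)Y_t+b_t-d_t$ with $\sum(a_t+b_t)<\infty$, then almost surely $Y_t$ converges and $\sum d_t<\infty$. Here $\sum\eta_t=\infty$, so the limit is zero.

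(b) Take $\sup_t\eta_t$ small enough that every $I-\eta_t\hat A_t$ is invertible. Divide time into consecutive blocks, ending each block when its stepsizes first sum to at least 1. Within a block, let $U_t$ be the partial products of these matrices, starting from $I$. Their norms and total variation are bounded uniformly over blocks.

The martingale $\sum\eta_t(\hat A_t-A)$ is bounded in $L^2$ and so converges almost surely. Fix a sample path on which it converges. By summation by parts, the partial sums of $\eta_t(\hat A_t-A)U_t$ within block $k$ tend to zero uniformly as $k\to\infty$. Thus $U_t$ follows the Euler scheme for $\dot U=-AU$ with vanishing stepsize and vanishing accumulated error. By Gronwall's inequality, the product $E_k$ over block $k$ tends to $E=\exp(-A)$.

The spectral radius of $E$ exceeds 1. Choose $\omega>1$ below this radius and different from the modulus of every eigenvalue. Split $\mathbb R^d=W_+\oplus W_-$ into the invariant subspaces for eigenvalues of modulus above and below $\omega$. In suitable norms, $E$ stretches every vector of $W_+$ by a factor greater than $\omega$, and every vector of $W_-$ by a factor less than $\omega$. Every matrix close enough to $E$ then preserves the cone $\|w_-\|\le\|w_+\|$, and multiplies $\|w_+\|$ by at least $\omega$ on that cone. The finitely many earlier blocks are invertible. Hence $P_k=E_k\cdots E_1$ satisfies $\|P_k\|\ge c\,\omega^k$ for some path-dependent $c>0$.

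The iterate at the end of block $k$ is $P_kw_0+z_k$, where $z_k$ does not depend on $w_0$. The initializations for which its norm is at most $\omega^{k/2}$ lie in a slab of width $O(\omega^{-k/2})$. By the Borel–Cantelli lemma for Lebesgue measure on each ball, almost every $w_0$ lies in only finitely many of these slabs.

Finally, for every $t$ in a block, the iterate at the end of that block has norm $O(1+\|w_t\|)$. So the whole sequence $\|w_t\|$ tends to infinity. Fubini's theorem exchanges "almost surely" and "almost every $w_0$". ∎
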